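# Inductive Confidence Machines Tuned in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inductive Confidence Machine (ICM) is known to be valid when its significance level $\delta$ and calibration size $k$ are fixed in advance. We determine what happens when they are chosen after the calibration data have been seen. If one of them is chosen in this way, the guarantee loses at most a factor of $\pi^2/6$, and this constant is optimal. The bound follows from an exact criterion, which contains the original validity result and shows how to remove the factor at small cost. If both are chosen, with $k\le n$ and $\delta\le1/2$, validity is restored by lowering the level by $\bigl(\sqrt{\ln(n/(k\delta))}+5\bigr)\sqrt{\delta(1-\delta)/k}$. We give a matching lower bound, up to the value of the constant 5, for threshold predictors that attain accuracy $O(n^{-1/2})$.

## 1 Introduction

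Users of a confidence predictor rarely fix all its parameters before looking at the data. They relax the confidence level when the intervals are too wide, stop collecting labels when the intervals look good, and discard examples that seem out of date. Each of these decisions affects the probability of error.

Papadopoulos, Proedrou, Vovk, and Gammerman (2002) introduced ICM, now also called split conformal prediction. Their Proposition 1 says that, for i.i.d. data and fixed $k$ and $\delta$, its probability of error is at most $\delta$. Writing $\mathrm{Err}_k(\delta)$ for the probability of error given the calibration set, we can state their result as
$$\sup_{k,\delta}\ \mathbf E\,\frac{\mathrm{Err}_k(\delta)}{\delta}\le1. \tag{1}$$
In this paper we move the supremum inside the expectation and find the price of doing so.

Section 2 gives the definitions, and Section 3 proves the two main results, for one and for two free parameters. Section 4 computes the constants and gives applications. Section 5 proves the lower bound. We first review the three lines of work closest to ours.

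Our criterion for data-dependent levels comes from Grünwald (2024) and Koning (2023). Gauthier, Bach, and Jordan (2025) satisfy it in conformal prediction by replacing p-values with e-values. Their level may even depend on the new example, but their regions cannot be close to exact over a wide range of levels, however large $k$ is (see Section 5). We show that this loss is unnecessary when the level is chosen from the training and calibration data.

Conformal prediction with data-dependent sample sizes is studied by Scharfstein and Kuchibhotla (2026). The same question arises for Monte Carlo tests, where Besag and Clifford (1991) and Fischer and Ramdas (2025) construct valid sequential procedures. We give a necessary and sufficient condition for a whole class of p-values, and it turns out to be the same condition as for data-dependent levels.

There are also bounds on error rates that hold with high probability. They cover one level (Vovk, 2012), all levels (Sarkar & Kuchibhotla, 2023; Gazin, Blanchard, & Roquain, 2024; Song, Jin, & Candès, 2026), or all levels and sizes (Howard & Ramdas, 2022). Each involves a second error probability. Turning such a bound directly into ours requires that probability to be polynomially small in $n$, which costs a factor $\sqrt{\ln n}$ in the correction at every $k$. Our correction has no logarithmic factor when $\delta$ is fixed and $k$ is of order $n$.

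The number $\pi^2/6$ is not new as a fact of probability. It follows from the law of the largest exponential sample mean (Cheliotis & Papadatos, 2019), and Schulte-Geers and Stadje (2015) have related formulas for Pólya's urn. To the best of our knowledge, the general criterion, the optimal two-parameter correction and the bounds for test sets are new.

## 2 Inductive Confidence Machine with Free Parameters

The underlying algorithm is applied to the proper training set and yields a measurable *strangeness measure* $\alpha(x,y)$, such as $|y-\hat y(x)|$. We condition on the proper training set throughout, so $\alpha$ is fixed. The calibration examples and the new example are drawn independently from an unknown distribution $P$. Their strangeness values are $\alpha_1,\alpha_2,\dots$ and $\alpha_0$, respectively. We call $P$ *continuous* if the distribution of $\alpha_0$ has no atoms.

With $k\ge1$ calibration examples, the rank of the new example is
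$$R_k:=1+\#\{i=1,\dots,k:\alpha_i\ge\alpha_0\}.$$
A *scale* is a sequence $0<c_1\le c_2\le\dots\le\infty$ with $c_1<\infty$. It defines the p-values
$$p_k:=\frac{c_{R_k}}{k+1}. \tag{2}$$
The *ordinary ICM* has $c_r=r$. The predictive region at level $\delta\in(0,1]$ consists of the labels that would give $p_k>\delta$, and
$$\mathrm{Err}_k(\delta):=\mathbf P\{p_k\le\delta\mid\alpha_1,\dots,\alpha_k\}.$$
For $\delta\le0$ the region is the whole label space and $\mathrm{Err}_k(\delta)=0$.

We say that a predictor is *valid in hindsight* over a set of pairs $(k,\delta)$ if, for every $P$,
$$\mathbf E\,\sup_{(k,\delta)}\frac{\mathrm{Err}_k(\delta)}\delta\le1. \tag{3}$$
If $(\hat k,\hat\delta)$ is picked from that set by any rule that does not see the new example, (3) gives $\mathbf E(\mathbf 1_{\text{error}}/\hat\delta)\le1$. When only the size is picked, this is the usual statement $\mathbf P\{\text{error}\}\le\delta$.

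In the proofs we write $\alpha_i=g(U_i)$, where $g$ is non-increasing and the $U_i$ are independent and uniform on $(0,1)$. Put $N_k(u):=\#\{i=1,\dots,k:U_i\le u\}$. Let $U_{r:k}$ be the $r$th smallest of $U_1,\dots,U_k$, with $U_{k+1:k}:=1$. Then
$$R_k\ge1+N_k(U_0),\qquad \mathbf P\{R_k\le r\mid\alpha_1,\dots,\alpha_k\}\le U_{r:k}, \tag{4}$$
and both are almost surely equalities for continuous $P$.

## 3 Validity of the Predictive Regions

Let $\Gamma_r$ be the sum of the first $r$ terms of a sequence of independent standard exponential variables. For a scale $c$ put
$$Z_J(c):=\mathbf E\max_{r\le J}\frac{\Gamma_r}{c_r},\qquad Z(c):=\lim_{J\to\infty}Z_J(c)=\mathbf E\sup_{r\ge1}\frac{\Gamma_r}{c_r}.$$

**Proposition 1.** *For every scale $c$ and every $P$:*

*(a) for every $k$,*
$$\mathbf E\sup_{\delta}\frac{\mathrm{Err}_k(\delta)}{\delta}\le Z(c);$$

*(b) for every $\delta$,*
$$\mathbf E\sup_k\mathrm{Err}_k(\delta)=\mathbf P\{p_k\le\delta\text{ for some }k\}\le Z(c)\,\delta.$$

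*For continuous $P$, no smaller constant works in (a) for all $k$, or in (b) for all $\delta$.*

Thus validity in hindsight over levels and validity in hindsight over sizes are both equivalent to $Z(c)\le1$. In Section 4 we show that $Z(c)=\pi^2/6$ for the ordinary ICM.

The proposition contains (1). Fix $k$ and $\delta$ with $j:=\lfloor\delta(k+1)\rfloor\ge1$, and take $c_r=j$ for $r\le j$ and $c_r=\infty$ for $r>j$. This scale gives the ordinary region at $(k,\delta)$, and $Z(c)=\mathbf E\,\Gamma_j/j=1$.

*Proof.* (a) Given $\delta$, let $r\le k+1$ be the largest index with $c_r\le\delta(k+1)$. If there is none, $\mathrm{Err}_k(\delta)=0$. Otherwise (4) gives
$$\mathrm{Err}_k(\delta)/\delta\le(k+1)U_{r:k}/c_r.$$
The vector $(U_{r:k})_{r\le k+1}$ is distributed as $(\Gamma_r/\Gamma_{k+1})_{r\le k+1}$. The latter is independent of $\Gamma_{k+1}$, whose mean is $k+1$. Hence
$$\mathbf E\max_{r\le J}\frac{(k+1)U_{r:k}}{c_r}=Z_J(c),\qquad J\le k+1, \tag{5}$$
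which proves the bound.

Now let $P$ be continuous, $c_J<\infty$, and $k+1\ge\max(J,c_J)$. The levels $c_r/(k+1)$, $r\le J$, show that the expectation in (a) is at least $Z_J(c)$. So the constant is optimal.

(b) Given the calibration data, each error event says that $\alpha_0$ exceeds a threshold. These events are nested, which gives the equality.

Let $T_r$ be the $r$th index $i\ge1$ with $U_i\le U_0$. If $p_k\le\delta$, then $r:=1+N_k(U_0)$ satisfies
$$c_r\le c_{R_k}\le\delta(k+1)\le\delta T_r.$$
It therefore suffices to show, for every $J$, that the event
$$A_J:=\Bigl\{\max_{r\le J}T_r/c_r\ge1/\delta\Bigr\}$$
has probability at most $\delta Z_J(c)$.

The rank of $U_0$ among $U_0,\dots,U_{t-1}$ is uniform, so
$$\mathbf P\{T_J\ge t\}=J/t,\qquad t=J,J+1,\dots \tag{6}$$
Every possible value of $(T_1,\dots,T_J)$ with $T_J=t$ has probability $\int_0^1u^J(1-u)^{t-J}du$. Given $T_J=t$, the gaps $T_r-T_{r-1}$ (where $T_0:=0$) are therefore uniform over the compositions of $t$ into $J$ positive parts.

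Start a Pólya urn at time $J$ with one ball of each of $J$ colours. At time $t$ its contents are uniform over the same compositions. Let $B_r(t)$ be the number of balls of the first $r$ colours. Then $(T_r)_{r\le J}$ is distributed as $(B_r(T))_{r\le J}$, where $T$ has distribution (6) and is independent of the urn.

The proportions $B_r(t)/t$ are martingales, and their limit is distributed as $(\Gamma_r/\Gamma_J)_{r\le J}$. Consequently
$$W_t:=\max_{r\le J}\frac{B_r(t)}{t\,c_r}$$
is a bounded submartingale, and $\mathbf EW_\infty=Z_J(c)/J$ as in (5).

The product $tW_t$ is non-decreasing and tends to infinity. Let $\tau$ be the first $t\ge J$ with $tW_t\ge1/\delta$. By (6) and optional stopping,
$$\mathbf P(A_J)=\mathbf P\{T\ge\tau\}=\mathbf E\frac J\tau\le\delta J\,\mathbf EW_\tau\le\delta J\,\mathbf EW_\infty=\delta Z_J(c).$$

For optimality let $P$ be continuous and $\delta<c_1$. If $c_r\le\delta T_r$, then $k:=T_r-1\ge1$ satisfies $R_k=r$ and $p_k\le\delta$. So the probability in (b) is at least $\mathbf P(A_J)$. As $\delta\to0$ we have $\tau\to\infty$ and
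$$(\tau-1)W_{\tau-1}<1/\delta\le\tau W_\tau,$$
whence $1/(\delta\tau)\to W_\infty$. Fatou's lemma gives $\liminf_{\delta\to0}\mathbf P(A_J)/\delta\ge Z_J(c)$. □

The probability in (b) involves only ranks. Its bound therefore also holds for finite exchangeable sequences (break ties at random), and it allows $k$ to depend on the new example.

### Choosing Both Parameters

No constant factor suffices when both parameters are free. Indeed, $\mathbf P\{kU_{1:k}>x\}\to e^{-x}$ for every $x>0$, so the Hewitt–Savage law gives $\limsup_k kU_{1:k}=\infty$ almost surely. For the ordinary ICM and continuous $P$, the ratio in (3) at $\delta=1/(k+1)$ is $(k+1)U_{1:k}$.

We therefore assume that $n$ calibration examples are available, and correct the level. Put
$$s(k,\delta):=\sqrt{\frac{1-\delta}{k\delta}},\qquad L(k,\delta):=\ln\frac n{k\delta},$$
$$\delta_k:=\delta-\Bigl(\sqrt{L(k,\delta)}+5\Bigr)\sqrt{\frac{\delta(1-\delta)}k}. \tag{7}$$

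**Proposition 2.** *For every $n$ and every $P$, the ordinary ICM satisfies*
$$\mathbf E\sup_{k\le n,\ 0<\delta\le1/2}\frac{\mathrm{Err}_k(\delta_k)}\delta\le1.$$

We first bound the excess error over a quadrant of parameters. The proof applies Doob's inequalities in each coordinate in turn, an idea due to Cairoli (1970). We write
$$\mathrm{kl}(v,u)=\int_v^u\frac{y-v}{y(1-y)}\,dy \tag{8}$$
for the relative entropy of the Bernoulli distributions with means $v$ and $u$.

**Lemma 1.** *Let $\kappa>0$, $0<b_0\le1/2$ and $\ell>0$. Put $s_0:=s(\kappa,b_0)$ and $\mu:=\ell s_0$. For the ordinary ICM, the variable*
$$Y:=\sup_{k\ge\kappa,\ b_0\le b\le1}\left(\frac{\mathrm{Err}_k((1-\mu)b)}b-1\right)^+$$
*satisfies $\mathbf EY\le2e\,(s_0/\ell)\,e^{-\ell^2/2}$.*

*Proof.* We may assume $\mu<1$, since otherwise $Y=0$. Put $D_k(u):=1-N_k(u)/(ku)$ and $k_0:=\lceil\kappa\rceil$. We claim that, for $u_0,\varepsilon\in(0,1)$,
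$$\mathbf P\Bigl\{\sup_{k\ge k_0,\ u_0\le u\le1}D_k(u)\ge\varepsilon\Bigr\}\le e\cdot\exp\bigl(-k_0\,\mathrm{kl}((1-\varepsilon)u_0,u_0)\bigr). \tag{9}$$

For each $u$, the sequence $D_k(u)$ is a reverse martingale in $k$ for the exchangeable filtration, which does not depend on $u$. So for $\lambda>0$ the sequence $V_k:=\sup_{u_0\le u\le1}e^{\lambda D_k(u)}$ is a reverse submartingale. The probability in (9) is thus at most $e^{-\lambda\varepsilon}\mathbf EV_{k_0}$.

The process $D_{k_0}(u)$ is also a reverse martingale in $u$. Apply Doob's $L^q$ inequality to $e^{\lambda D_{k_0}(u)/q}$ and let $q\to\infty$. Since $(q/(q-1))^q\to e$, we get $\mathbf EV_{k_0}\le e\,\mathbf Ee^{\lambda D_{k_0}(u_0)}$. Optimizing $\lambda$ as in Chernoff's bound for the binomial distribution proves (9).

Suppose that $Y>x>0$. Then for some $k$ and $b$ the number $u:=(1+x)b$ is less than $\mathrm{Err}_k((1-\mu)b)$. In particular $u<1$, and (4) gives
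$$N_k(u)\le(1-\mu)b(k+1)-1\le(1-\mu)bk.$$
Hence the event in (9) occurs with $u_0=(1+x)b_0$ and $\varepsilon=(x+\mu)/(1+x)\ge\mu$.

Since $b_0\le1/2$, we have $y(1-y)\le u_0(1-b_0)$ for all $y\le u_0$. By (8),
$$k_0\,\mathrm{kl}((1-\varepsilon)u_0,u_0)\ge\frac{\kappa\varepsilon^2u_0}{2(1-b_0)}=\frac{\varepsilon^2(1+x)}{2s_0^2}\ge\frac{\mu(x+\mu)}{2s_0^2}.$$
Thus $\mathbf P\{Y>x\}\le e\cdot\exp(-\mu(x+\mu)/(2s_0^2))$. Integrating over $x>0$ completes the proof. □

*Proof of Proposition 2.* Put $\ell(y):=\sqrt y+3$ and $\eta:=0.1/\sqrt n$. For $a\ge0$ and $a'\ge\ln2$, let $Y(a,a')$ and $\mu(a,a')$ be the quantities of Lemma 1 for
$$\kappa=ne^{-a},\qquad b_0=e^{-a'},\qquad \ell=\ell(a+a').$$
Define
$$I:=\iint2\,\ell(a+a')^2\,Y(a,a')\,da\,da'.$$
Here $s_0\le e^{(a+a')/2}/\sqrt n$. Lemma 1 and the substitution $y=a+a'$ give
$$\mathbf EI\le\frac{4e^{-7/2}}{\sqrt n}\int_0^\infty y(\sqrt y+3)e^{-3\sqrt y}dy=\frac{4e^{-7/2}}{\sqrt n}\cdot\frac{52}{81}<\eta.$$
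It is enough to prove, for all $k\le n$ and $\delta\le1/2$, that
$$\mathrm{Err}_k(\delta_k)/\delta\le(1-\eta)(1+I). \tag{10}$$

Write $s=s(k,\delta)\ge n^{-1/2}$ and $L=L(k,\delta)\ge\ln2$. Put
$$b:=(1-\eta)\delta,\qquad L_1:=L(k,b),\qquad h:=1/\ell(L_1).$$
Consider the triangle
$$\Delta:=\{(a,a'):a\ge\ln(n/k),\ a'\ge\ln(1/b),\ a+a'\le L_1+h\},$$
whose area is $h^2/2$. Both partial derivatives of $\ln s(ne^{-a},e^{-a'})$ lie in $[0,1]$. Therefore, on $\Delta$,
$$\mu(a,a')\le\ell(L_1+h)\,e^h\,\frac s{1-\eta}.$$

From $L_1\ge L\ge\ln2$ and $\eta\le0.1$ we obtain $h\le0.262$ and
$$e^h\le1+1.15h,\qquad \ell(L_1+h)\le\ell(L_1)+0.16,\qquad \sqrt{L_1}\le\sqrt L+0.07.$$
Together these give $\ell(L_1+h)e^h\le\sqrt L+4.5$. As $\eta\le0.1s$, on $\Delta$ we have
$$(1-\mu(a,a'))\,b\ge\delta\bigl(1-\eta-(\sqrt L+4.5)s\bigr)\ge\delta_k.$$

For every $(a,a')\in\Delta$ the pair $(k,b)$ lies in the corresponding quadrant, so $\mathrm{Err}_k(\delta_k)/b-1\le Y(a,a')$. Averaging over $\Delta$, where $2/h^2\le2\ell(a+a')^2$, gives $\mathrm{Err}_k(\delta_k)/b-1\le I$. This is (10). □

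## 4 Explicit ICM

A change of scale only changes which calibration value serves as the threshold. Let $r$ be the number of indices $i\le k+1$ with $c_i\le\delta(k+1)$, and let $\alpha_{(r)}$ be the $r$th largest of $\alpha_1,\dots,\alpha_k$. For $\alpha(x,y)=|y-\hat y|$ and $1\le r\le k$, the predictive region is $[\hat y-\alpha_{(r)},\hat y+\alpha_{(r)}]$. It remains to evaluate $Z(c)$ for useful scales.

**Proposition 3.** *If $c_r=r+d$ with $d\ge0$, then*
$$Z(c)=(1+d)\sum_{r=1}^\infty\frac1{(r+d)^2}\le1+\frac1{2d+1}.$$
*In particular, $Z(c)=\pi^2/6$ for the ordinary ICM.*

*Proof.* We use the ballot theorem (Takács, 1967). If $j\le T$ points are independent and uniform on $[0,T]$, then with probability $1-j/T$ every interval $[0,t]$ contains at most $t$ of them.

For $x>0$ the points $\Gamma_i/x$ form a Poisson process of rate $x$. The first index $i$ with $\Gamma_i/x>i+d$ equals $r$ exactly when

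- there are $r-1$ points in $[0,r+d]$, and
- for each $i<r$, the $i$th point is at most $i+d$.

Given the first condition, the second has probability $(1+d)/(r+d)$, by the ballot theorem applied backwards from $r+d$. Hence
$$\mathbf P\Bigl\{\sup_r\frac{\Gamma_r}{r+d}>x\Bigr\}=\sum_{r\ge1}\frac{1+d}{r+d}\,e^{-x(r+d)}\frac{(x(r+d))^{r-1}}{(r-1)!}.$$
Integration over $x$ gives the formula. By convexity, $\sum_r(r+d)^{-2}\le\int_{d+1/2}^\infty y^{-2}dy$, which gives the inequality. □

For any $d\ge0$ fixed in advance, the p-values
$$\Bigl(1+\frac1{2d+1}\Bigr)\frac{R_k+d}{k+1} \tag{11}$$
are therefore valid in hindsight over levels, and also over sizes. When $k$ is fixed and $d=\sqrt k$, they differ from the ordinary p-values by $O(k^{-1/2})$.

The ordinary ICM itself loses little if only pairs with $\delta(k+1)\ge j$ are used. On those pairs it agrees with the scale $c_r=\max(r,j)$. The expected maximum of a mean-zero martingale is at most the standard deviation of its last term (Dubins & Schwarz, 1988). Applied to the reverse martingale $\Gamma_r/r-1$, $r\ge j$, this gives $Z(c)\le1+j^{-1/2}$.

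### Chosen Width and Chosen Weights

Papadopoulos et al. (2002) also describe a mode in which the interval is given and its confidence is computed from the data. Their validity result does not cover this mode. Let a half-width $\rho$ be chosen from the training and calibration data in any way, and report
$$\hat\delta:=\frac{1+\#\{i=1,\dots,k:\alpha_i>\rho\}}{k+1}.$$
If $\alpha_0>\rho$, the ordinary p-value is at most $\hat\delta$. So Proposition 1(a) gives $\mathbf E(\mathbf 1_{\text{error}}/\hat\delta)\le\pi^2/6$.

Barber, Candès, Ramdas, and Tibshirani (2023) discount old examples by using the p-value
$$\frac{\sum_{i=0}^nw_i\mathbf 1\{\alpha_i\ge\alpha_0\}}{\sum_{i=0}^nw_i},$$
which is valid under exchangeability when the weights are fixed. If $1=w_0\ge w_1\ge\dots\ge w_n\ge0$, summation by parts writes it as a convex combination of $1$ and the ordinary $p_1,\dots,p_n$. By Proposition 1(b), its probability of error is at most $\pi^2\delta/6$ even if these weights depend on all the data.

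### Level Chosen from a Test Set

Suppose that there are $M$ test examples, and that one level is chosen for all of them after they and their labels have been seen. Let $f(\delta)$ be the fraction of them on which the ordinary ICM errs, and put $K:=k+1$.

**Proposition 4.** *If the $k+M$ strangeness values are exchangeable, then*
$$\mathbf E\sup_\delta\frac{f(\delta)}\delta\le\min\left\{\frac{\pi^2}6+\Bigl(\frac{\pi^2}6-1\Bigr)\frac KM,\ \ 2+\ln\Bigl(2+\frac KM\Bigr)\right\}.$$
*If there are almost surely no ties, the expectation is at least $\ln(1+k/M)$.*

*Proof.* Breaking ties at random can only increase $f$, so we may assume that the ranks come from independent uniform variables. Let $S_r$ be the number of test examples whose rank relative to the calibration set is at most $r$. The supremum equals $X^*:=\max_{r\le K}X_r$, where $X_r:=KS_r/(Mr)$.

Given all the ranks, $U_{r:k}$ has mean $(r+S_r)/(K+M)$. So $KU_{r:k}/r$ has conditional mean $(K+MX_r)/(K+M)$. Jensen's inequality and (5) give
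$$\frac{K+M\,\mathbf EX^*}{K+M}\le\frac{\pi^2}6,$$
which is the first bound.

The increments of $S_r$ are exchangeable, so $X_r$ is a reverse martingale with mean 1. From $\mathbf ES_1(S_1-1)=2M(M-1)/(K(K+1))$ we get $\mathbf EX_1^2\le v:=2+K/M$. Doob's inequality gives
$$\mathbf P\{X^*\ge x\}\le\min(1,\,1/x,\,v/x^2),$$
and the right-hand side integrates to $2+\ln v$.

For the lower bound, let $G$ be the smallest rank of a test example. Then $X^*\ge K/(MG)$ and $\mathbf P\{G>r\}\le(k/(k+M))^r$. Comparison with the geometric distribution gives $\mathbf E(1/G)\ge(M/k)\ln(1+k/M)$. □

The loss is thus bounded when the test set is at least comparable in size to the calibration set. For $M=1$ it is logarithmic, which explains why the level in Proposition 1(a) may not depend on the new example.

## 5 Tightness of the Predictive Regions

We now ask whether another method could use a smaller correction than (7). A *threshold rule* based on $k$ examples outputs $\{y:\alpha(x,y)\le\theta\}$, where $\theta\in[-\infty,\infty]$ is a possibly randomized function of $\alpha_1,\dots,\alpha_k$. Its *error ratio* at level $\delta$ is $\mathbf P\{\alpha_0>\theta\mid\theta\}/\delta$.

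The next result needs only a choice between two rules. It says that accuracy of one forces caution in the other, in the spirit of the constrained risk inequality of Brown and Low (1996).

**Proposition 5.** *Let $\delta\le1/2$, $s=s(k,\delta)$, $0<\eta<s$ and $w:=\sqrt{2\ln(s/\eta)}$, and assume $sw^2\le1$. Let $Q$ be the error ratio at level $\delta$ of a threshold rule based on $k$ examples. Let $Q^*$ be the error ratio of another threshold rule, with any size and level. Suppose that, for every continuous $P$,*
$$\mathbf E\max(Q,Q^*)\le1,\qquad\mathbf E(1-Q^*)^+\le\eta.$$
*Then, for every continuous $P$ and $0<x\le w-3$,*
$$\mathbf P\{Q\ge1-(w-x-2)s\}\le e^{-x^2/2}.$$

*Proof.* Since $\max(Q,Q^*)\ge1+(Q-1)^+-(1-Q^*)^+$, every continuous $P$ satisfies
$$\mathbf E(Q-1)^+\le\mathbf E(1-Q^*)^+. \tag{12}$$
Put
$$z:=w-x-1\ge2,\qquad u:=\delta(1-(z-1)s),\qquad v:=\delta(1+s).$$
Then $zs\le1/w<1/2$, $0<u<v$ and $u+v\le1$.

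Fix a continuous $P$ and an upper tail $H$ of strangeness values that has probability $u$. Let $P'$ have density $v/u$ on $H$ and $(1-v)/(1-u)$ off $H$, relative to $P$. Let $A$ be the event that $\theta$ has error probability at least $u$ under $P$. This is the event in the statement. On $A$ the error probability under $P'$ is at least $v$, so (12) applied to $P'$ gives
$$\mathbf P'(A)\le\eta/s=e^{-w^2/2}.$$

Let $N$ be the number of the $k$ calibration values that lie in $H$. The likelihood ratio $\Lambda$ of $P^k$ to $P'^k$ satisfies
$$\ln\Lambda=k\,\mathrm{kl}(u,v)-\beta(N-ku),\qquad\beta:=\int_u^v\frac{dy}{y(1-y)}.$$
Put $\bar z:=z+1=w-x$. Using $zs<1/2$ and $z^2s\le1$, we have
$$\frac{k(v-u)^2}{u(1-u)}=\frac{z^2\delta(1-\delta)}{u(1-u)}\le\frac{z^2}{1-zs}\le(z+z^2s)^2\le\bar z^2.$$
Since $y(1-y)\ge u(1-u)$ on $[u,v]$, it follows that $k\,\mathrm{kl}(u,v)\le\bar z^2/2$ and $\beta^2ku(1-u)\le\bar z^2$.

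For $t\ge0$ we have $\mathbf Ee^{-t(N-ku)}\le e^{t^2ku(1-u)/2}$, because tilting a Bernoulli variable of mean $u\le1/2$ downwards reduces its variance. Hence $\mathbf E\Lambda^\lambda\le e^{\lambda(1+\lambda)\bar z^2/2}$ for $\lambda>0$. Hölder's inequality with $1+\lambda=w/\bar z$ yields
$$\mathbf P(A)\le(\mathbf E\Lambda^\lambda)^{1/(1+\lambda)}\,\mathbf P'(A)^{\lambda/(1+\lambda)}\le e^{-(w-\bar z)^2/2}=e^{-x^2/2}.\qquad\square$$

Consider any family of threshold rules that is valid in hindsight. Suppose that at one pair $(n,\delta^*)$ it has accuracy $\eta=C/\sqrt n$, with $C\ge1$. The corrected ICM (7) has this property for every fixed $\delta^*\le1/2$, by (4).

Then $w^2=L-\ln(C^2/(1-\delta))$ with $L=L(k,\delta)$, and $sw^2\le1$ holds whenever $k\delta\ge L^2$. At every such pair with $L$ large, Proposition 5 shows that the error probability falls short of $\delta$ by at least
$$\bigl(\sqrt L-O_{\mathbf P}(1)\bigr)\sqrt{\delta(1-\delta)/k}.$$
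So the term $\sqrt L$ in (7) is necessary, with its coefficient 1.

The horizon $n$ is necessary too. Suppose that threshold rules are valid in hindsight over all sizes at one level $\delta<1$, and that their error probabilities tend to $\delta$ in probability for every continuous $P$. Letting the size of the second rule grow in (12) gives $Q\le1$ almost surely, for every $k$ and every continuous $P$. Changing the measure as above, with any $0<u<\delta<v<1$, then gives $Q=0$ almost surely. This contradicts the convergence to $\delta$.

Finally, we compare (11) with e-values. If errors are the events $\{E\ge1/\delta\}$ for a variable $E\ge0$ of mean at most 1, and their probabilities are at least $\gamma\delta$ for all $\delta\in[1\%,10\%]$, then
$$1\ge\int_0^{100}\mathbf P\{E\ge x\}\,dx\ge\gamma(1+\ln10).$$
So $\gamma<0.31$ for every $k$. For (11) with $d=\sqrt k$, one can take $\gamma\to1$. Table 1 gives exact values for some choices of $k$ and $d$.

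**Table 1.** Probability of error of (11) for continuous $P$ at three nominal levels

| $k+1$ | $d$ | 1% | 5% | 10% |
|---|---|---|---|---|
| $10^3$ | 3 | 0.5% | 4.0% | 8.4% |
| $10^4$ | 10 | 0.85% | 4.67% | 9.44% |
| $10^6$ | 100 | 0.985% | 4.9652% | 9.9404% |

## 6 Conclusions

We have extended the validity of ICM to levels and calibration sizes chosen from the data. With one free parameter the exact price is $Z(c)$, which is $\pi^2/6$ for the ordinary ICM and at most 1 for (11). With two, the correction (7) restores validity and has the optimal leading term. We have not optimized its constant 5. The strangeness measure is fixed in all our results, so they do not cover retraining the underlying algorithm on the calibration data.
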